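# The Limits of Dispersion in Coupling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupling design draws treatments with a fixed marginal distribution within matched groups of size $k$, and gains precision by dispersing them. We determine how much dispersion can be guaranteed when smoothness is measured by a quadratic energy, such as the mean squared gradient or the energy of any similarity graph on a treatment catalog. There are two obstructions. A region may support more smooth functions than it receives units, or a bottleneck may force the count on one side to be rounded. We prove that these are the only obstructions: for the worst tuple size between $k$ and $2k$, they determine the optimal loss of dispersion up to universal constants. The constants do not depend on the marginal, the geometry or the dimension. The upper bound is an existence theorem. On the uniform cube, we obtain the optimal order for every tuple size and every dimension.

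## 1 Introduction

Suppose an experimenter has matched $k$ nearly identical units and must give each a treatment $D_i\sim F$ from a large, irregular catalog. Similar treatments are expected to produce similar responses. Cytrynbaum and Sävje (2026), henceforth CS, propose drawing $(D_i)_{i=1}^k$ from a coupling that spreads the treatments out. For two univariate couplings, they prove a bound of the form

$$\text{Efficiency Gain}\ \ge\ \text{Match Quality}-V\times\text{Roughness},$$

with $V=1/k$ and roughness measured by total variation. For multivariate treatments, they transport dispersed points from the unit cube to the catalog, but give no corresponding bound.

This leaves open what any coupling could achieve on a given catalog. A rate stated in terms of dimension cannot settle the matter, since one catalog may contain tight clusters, thin chains, rare outliers and high-dimensional clouds. We identify the best constant $V$ for each treatment space, up to universal factors, when roughness is a quadratic energy. There are three contributions.

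1. Section 3 proves two lower bounds that apply to every coupling. The *Nyquist level* $\Lambda_k$ is the least roughness at which some region supports twice as many orthonormal functions as its expected number of units. The *bottleneck level* $B_k$ measures the weakest cut through a region of small probability.

2. Section 4 contains the main result. Some coupling has $V\le C(1/\Lambda_k+1/B_k)$, with $C$ universal. This matches the lower bounds for the worst tuple size in $[k,2k]$. No doubling, connectivity or bounded-density condition is needed. At the cost of a factor $1/\epsilon$, the dispersion of every function, however rough, can also be kept above $-\epsilon$.

3. Section 5 evaluates the formula. On $[0,1]^m$ with $k\ge e^m$, the optimal $V$ has order $m^{-1}k^{-2/m}$, smaller by a factor of order $m$ than stratification into subcubes. We also show that Brenier transport of a uniform coupling chosen in advance can be polynomially worse than optimal.

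### 1.1 Related Literature

The framework is that of CS. For binary treatments, Cytrynbaum (2026) derives minimax rates over smoothness classes in the covariates. Our question concerns the geometry of the treatments, and the answer is specific to each instance.

A coupling is an unbiased quadrature rule with equal weights. The rate on a cube of fixed dimension is classical (Bakhvalov, 1959; Haber, 1966). Brandolini et al. (2019) analyze stratification on metric spaces with regular partitions, and Linderman and Steinerberger (2020) study weighted rules on graphs. Krieg (2019) gives spectral upper bounds when the weights and sampling distribution are free. The closest recent work is Tran, Gupta and Ghosh (2026), who bound the variance of determinantal samples through Dirichlet forms, and Gupta, Tran and Ghosh (2026), who obtain optimal Sobolev rates on manifolds with weighted determinantal estimators. To our knowledge, no earlier result gives matching bounds for equal weights on an arbitrary geometry. Examples 3.4 and 5.2 show that a global eigenvalue count gives the wrong answer here.

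Our first lower bound localizes the kernel-squaring idea of Vybíral (2020) and Krieg and Vybíral (2023). The definition of $\Lambda_k$ resembles the density condition of Landau (1967), and restricting it to one function gives a version of the spectral profile (Goel, Montenegro and Tetali, 2006). Passing from eigenvalues to partitions generally loses factors that grow with $k$ (Lee, Oveis Gharan and Trevisan, 2014). We avoid this by combining a partition with the Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024). Other borrowed devices are credited where they appear.

## 2 Dispersion and Smoothness

Let $F$ be a Borel probability measure on a complete separable metric space $\mathcal D$. For $k\ge2$, let $\Pi_k(F)$ be the exchangeable laws on $\mathcal D^k$ with marginals $F$. For $G\in\Pi_k(F)$, write

$$\sigma_G^2(\phi)=\frac1k\operatorname{Var}_G\Big(\sum_{i=1}^k\phi(D_i)\Big)=\big(1-\operatorname{Disp}_G(\phi)\big)\operatorname{Var}_F(\phi),$$

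where $\operatorname{Disp}_G$ is the dispersion of CS. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We set $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

Let $\mathcal A$ be the bounded Lipschitz functions on $\mathcal D$. On a finite catalog, this is every function.

**Definition 2.1 (Energy).** An *energy* is a quadratic form $\mathcal E:\mathcal A\to[0,\infty)$ with the following contraction property. If finite families $(\psi_j)$ and $(\phi_i)$ satisfy

$$\sum_j(\psi_j(x)-\psi_j(y))^2\le\sum_i(\phi_i(x)-\phi_i(y))^2\quad\text{for all }x,y,$$

then $\sum_j\mathcal E(\psi_j)\le\sum_i\mathcal E(\phi_i)$.

The property extends to countable families $(\psi_j)$ by taking limits. For vector-valued maps, we sum $\mathcal E$, $\operatorname{Var}$ and $\sigma_G^2$ over coordinates. The two leading examples are:

- **Catalogs.** $\mathcal D$ is finite and $\mathcal E(\phi)=\sum_{\{x,y\}}w_{xy}(\phi(x)-\phi(y))^2$, for any similarity weights $w_{xy}\ge0$.
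- **Continuous treatments.** $\mathcal D\subseteq\mathbb R^m$ is closed, $F$ has a density, and $\mathcal E(\phi)=E_F|\nabla\phi|^2$.

**Definition 2.2 (Dispersion Loss).** Let $V(G)$ be the infimum of the $V\ge0$ such that $\sigma_G^2(\phi)\le V\mathcal E(\phi)$ for all $\phi\in\mathcal A$. Set

$$V_k=\inf_{G\in\Pi_k(F)}V(G),\qquad \bar V_k=\max_{k\le l\le2k}V_l.$$

To connect this to experiments, divide $n$ units into groups of size $k$ and draw each group's treatments independently from $G$. Consider $\hat\theta=n^{-1}\sum_is_i(D_i)$, with $\sum_i\operatorname{Var}_F(s_i)>0$. Let $\bar s_i$ be the average influence function in the group of unit $i$. The match quality of CS and the roughness are

$$Q_k(s)=1-\frac{k}{k-1}\frac{\sum_i\operatorname{Var}_F(s_i-\bar s_i)}{\sum_i\operatorname{Var}_F(s_i)},\qquad \eta(s)=\frac{\sum_i\mathcal E(s_i)}{\sum_i\operatorname{Var}_F(s_i)}.$$

**Proposition 2.3 (Efficiency).** *For $s_1,\dots,s_n\in\mathcal A$ and $V(G)<\infty$,*

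$$1-\frac{\operatorname{Var}_G(\hat\theta)}{\operatorname{Var}_{iid}(\hat\theta)}\ge Q_k(s)-V(G)\,\eta(s).$$

*No constant smaller than $V(G)$ works for all populations. If $\operatorname{Disp}_G\ge-\epsilon$ on $L^2(F)$, then the variance ratio is at most $\max\{1+\epsilon,\ k/(k-1)\}$ for all $s_i\in L^2(F)$.*

Thus $V_k$ is the best constant that any coupling can put in a bound of the CS form, with energy in place of squared total variation.

## 3 Two Obstructions to Dispersion

A region $\Omega$ receives $kF(\Omega)$ units on average. The first obstruction arises when it supports many more smooth functions than that.

**Definition 3.1 (Nyquist Level).** $\Lambda_k$ is the infimum of the $\lambda$ for which there are a Borel set $\Omega$ and $N\ge\max\{1,2kF(\Omega)\}$ functions in $\mathcal A$ that are orthonormal in $L^2(F)$, vanish outside $\Omega$, and each have energy at most $\lambda$.

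The second arises when the space splits into two sides with little mass between them. The count on one side is an integer, although its mean need not be.

**Definition 3.2 (Bottleneck Level).** $B_k$ is the infimum of $\mathcal E(h)/t$ over $t\in(0,1/k]$ and $h\in\mathcal A$ with $0\le h\le1$ and

$$F(h=0)\ge t,\qquad F(h=1)\ge t,\qquad F(0<h<1)\le t/100.$$

Both levels are nondecreasing in $k$.

**Theorem 3.3 (Lower Bounds).** *For every $F$, every energy and every $k\ge2$,*

$$V_k\ge\frac1{4\Lambda_k}\qquad\text{and}\qquad\bar V_k\ge\frac1{100B_k}.$$

Randomly permuting the units leaves $\sum_i\phi(D_i)$ unchanged. The bounds therefore also cover non-exchangeable laws, and unit-specific marginals that average to $F$.

**Example 3.4 (Binary Treatments).** Let $F=\operatorname{Bernoulli}(1/2)$ and $\mathcal E(\phi)=(\phi(1)-\phi(0))^2$. Then $\Lambda_k=\infty$ and $B_k=k$. The loss $V_k$ is zero for even $k$ and $1/(4k)$ for odd $k$. So the bottleneck term is needed, and so is the window of tuple sizes in $\bar V_k$.

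## 4 Optimal Couplings

The main result shows that nothing else limits dispersion.

**Theorem 4.1 (Attainment).** *There is a universal $C$ with the following property. For every $F$, every energy, every $k\ge2$ and every $\epsilon\in(0,1]$, some $G\in\Pi_k(F)$ satisfies*

$$V(G)\le\frac C\epsilon\Big(\frac1{\Lambda_{2k}}+\frac1{B_{2k}}\Big)\qquad\text{and}\qquad\operatorname{Disp}_G(\phi)\ge-\epsilon\ \text{ for all }\phi\in L^2(F).$$

Taking $\epsilon=1$, and using Theorem 3.3 and monotonicity of the levels, gives the characterization.

**Corollary 4.2 (Optimal Dispersion).** *For every $F$, every energy and every $k\ge2$,*

$$\bar V_k\ \asymp\ \frac1{\Lambda_k}+\frac1{B_k}\ \asymp\ \bar V_{2k}.$$

The second relation bears on the choice of tuple size. On any geometry, doubling $k$ improves $\bar V_k$ by at most a universal factor.

**Outline of the Proof.** By duality, it suffices to handle finitely many functions at once, viewed as an embedding $\Phi:\mathcal D\to\mathbb R^q$. One could cut the embedded distribution into $k$ strata of small Euclidean radius and sample them independently. In high dimension this is wasteful, as the cube shows below.

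We instead let the strata be long in certain directions, described by a single ellipsoid. Vector balancing cancels variation inside the ellipsoid at a cost proportional to its trace, paid once for the whole tuple. There are three steps.

1. **Find the ellipsoid.** If $\Lambda_{2k}$ is large, there is an ellipsoid of small trace whose slightly thickened translates around typical points each have probability at least $c/k$.
2. **Stratify.** If $B_{2k}$ is large, these neighborhoods can be joined by a short tree. Following the tree gives $k$ strata of exactly equal probability.
3. **Balance.** One treatment is drawn from each stratum, with the draws coupled to cancel the ellipsoidal variation.

## 5 Examples and Comparisons

### 5.1 The Cube

For $x>1$, define

$$\omega_m(x)=\begin{cases}1+\dfrac{\log x}{\log(em/\log x)},&\log x\le m,\\[6pt] m\,x^{2/m},&\log x>m.\end{cases}$$

**Theorem 5.1 (Uniform Treatments).** *For $F=\operatorname{Unif}[0,1]^m$ and the gradient energy, $V_k\asymp1/\omega_m(k)$ for all $k\ge2$ and $m\ge1$.*

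The same regimes occur for Sobolev approximation numbers (Kühn, Mayer and Ullrich, 2016). Here they are attained with equal weights and exactly uniform marginals.

For comparison, let $k=b^m$ and draw one point independently from each subcube. The function $\cos(\pi bd_1)$ gives $V(G)\ge\pi^{-2}k^{-2/m}$, which exceeds $V_k$ by a factor of order $m$. Under Latin hypercube sampling with $m\ge2$, the pairwise correlation of $\cos(\pi d_1)\cos(\pi d_2)$ is a square, so $V(G)\ge1/(2\pi^2)$ for every $k$.

### 5.2 Tails

**Example 5.2 (Exponential and Normal Doses).** Use the gradient energy on the line. Choose $a$ with $F(D>a)=1/(2k)$. Truncations of $(d-a)_+$, with $N=1$ in Definition 3.1, give

$$V_k\ge\tfrac14E_F[(D-a)^2\mid D>a].$$

For $F=\operatorname{Exp}(1)$, the cash-grant distribution in CS, this says $V_k\ge1/2$ for all $k$. For $F=\mathcal N(0,1)$, it gives $V_k\ge c/\log k$. The global eigenvalues in the normal case are $0,1,2,\dots$, which would wrongly suggest the rate $1/k$.

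### 5.3 Transport from the Cube

**Proposition 5.3 (Brenier Transport).** *Fix any coupling of $k\ge2$ uniform points in $[0,1]^m$. There is a distribution on two points $\{0,w\}\subset\mathbb R^m$, with energy $(\phi(w)-\phi(0))^2$, for which the Brenier-transported coupling $G$ satisfies*

$$V(G)\ge c_mk^{-1/m},\qquad\text{whereas}\qquad V_k\le\frac1{4k}.$$

*Here $c_m>0$ depends only on $m$.*

The proof is a form of the half-space discrepancy bound of Alexander (1990). This particular catalog could be recoded in one dimension. The example shows that the transport step does not make such adjustments by itself.

## 6 Concluding Remarks

For quadratic energies, a local count of smooth functions and a rounding constraint together determine the attainable dispersion, up to constants and a factor of two in tuple size. The result is a benchmark for practical couplings on any catalog.

Our constants are far too large for numerical use, and we do not provide an efficient sampler. Theorem 4.1 also does not give the optimal order at special tuple sizes where rounding happens to be unnecessary. Characterizing those sizes, and treating total variation in several dimensions, remain open.

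## Appendix A: Proofs for Sections 2 and 3

**Proof of Proposition 2.3.** Let $b(\phi)=\operatorname{Cov}_G(\phi(D_1),\phi(D_2))$, so that $\sigma_G^2=\operatorname{Var}_F+(k-1)b$. Consider one group, with average $\bar s$ and deviations $e_i=s_i-\bar s$. By exchangeability,

$$\begin{aligned}\operatorname{Var}_G\sum_is_i(D_i)&=\sum_i[\operatorname{Var}_F(s_i)-b(s_i)]+k^2b(\bar s)\\&=k\sigma_G^2(\bar s)+\frac1{k-1}\sum_i[k\operatorname{Var}_F(e_i)-\sigma_G^2(e_i)].\end{aligned}$$

Drop the terms $-\sigma_G^2(e_i)$ and sum over groups. The first claim follows from $k\sigma_G^2(\bar s)\le\sum_i\sigma_G^2(s_i)\le V(G)\sum_i\mathcal E(s_i)$. Taking all $s_i=\phi$ shows that the constant is optimal. The last claim follows from $\sum_i\operatorname{Var}_F(s_i)=k\operatorname{Var}_F(\bar s)+\sum_i\operatorname{Var}_F(e_i)$. ∎

**Proof of Theorem 3.3.** *Nyquist bound.* Let $\Phi=(\phi_1,\dots,\phi_N)$ collect functions as in Definition 3.1. Set $\Psi=\Phi\otimes\Phi/|\Phi|$, with $\Psi=0$ where $\Phi=0$. If $\Phi(x)$ and $\Phi(y)$ have lengths $a,b$ and angle $\alpha$, then

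$$2|\Phi(x)-\Phi(y)|^2-|\Psi(x)-\Psi(y)|^2=(a-b)^2+2ab(1-\cos\alpha)^2\ge0.$$

Hence $\mathcal E(\Psi)\le2N\lambda$. Also $E_F|\Psi|^2=N$. Integrating over the set where $\Phi\ne0$, the AM–GM inequality and orthonormality give

$$|E_F\Psi|^2=\iint\frac{\langle\Phi(x),\Phi(y)\rangle^2}{|\Phi(x)||\Phi(y)|}\,dF\,dF\le\iint\frac{\langle\Phi(x),\Phi(y)\rangle^2}{|\Phi(x)|^2}\,dF\,dF\le F(\Omega).$$

All inner products $\langle\Psi(x),\Psi(y)\rangle$ are nonnegative. So every $G\in\Pi_k(F)$ has $\sigma_G^2(\Psi)\ge N-kF(\Omega)\ge N/2$, and $V(G)\ge1/(4\lambda)$.

*Bottleneck bound.* Take $h,t$ as in Definition 3.2. Replacing $h$ by $1-h$ if necessary, assume $p=F(h=1)\le1/2$. Write $\|y\|$ for the distance from $y$ to the integers.

For $j=\min\{k,\lfloor1/(2p)\rfloor\}$, we have $\|jp\|=jp\ge kt/4$. Since $\|jp\|\le\|kp\|+\|(k+j)p\|$, some $l\in\{k,k+j\}$ has $\|lp\|\ge kt/8$.

Let $G\in\Pi_l(F)$ and $Y=\sum_{i\le l}h(D_i)$. Then $Y$ is an integer variable with mean $lp$, plus a nonnegative variable with mean at most $kt/50$. Thus $E\|Y\|\le kt/50$ and $\|EY\|\ge kt/10$.

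Write $EY=a+f$ with $a\in\mathbb Z$ and $0\le f<1$. Because $(y-a)(y-a-1)\ge-\|y\|$ for all $y$,

$$\operatorname{Var}(Y)\ge f(1-f)-E\|Y\|\ge\frac{kt}{20}-\frac{kt}{50}.$$

Dividing by $l\le2k$ gives $\sigma_G^2(h)\ge t/100$. Hence $V_l\ge t/(100\,\mathcal E(h))$. ∎

## Appendix B: Proof of Theorem 4.1

If $\min\{\Lambda_{2k},B_{2k}\}=0$, the iid coupling suffices. Otherwise, fix $0<\lambda<\min\{\Lambda_{2k},B_{2k}\}$, a bounded Lipschitz map $\Phi:\mathcal D\to\mathbb R^q$, and a number

$$J_0>k\,\mathcal E(\Phi)/\lambda.$$

Let $\mu$ be the image of $kF$ under $\Phi$. It has compact support and mass $k$. Put $\kappa=10^{-7}$. For a positive semidefinite matrix $S$, define

$$\mathcal K_S=\{S^{1/2}u:|u|\le1\},\qquad\delta_S(v)=\operatorname{dist}(v,\mathcal K_S),$$

$$r_S(x)=\min\big\{t\ge0:\mu\{y:\delta_S(y-x)\le t\}\ge\kappa\big\}.$$

The function $r_S$ is 1-Lipschitz. If $S\preceq S'$, then $\mathcal K_S\subseteq\mathcal K_{S'}$, so $r_{S'}\le r_S$.

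### B.1 Finding the Ellipsoid

The Nyquist level enters only through the first lemma.

**Lemma B.1 (Rank Bound).** *Let $\Xi:\mathbb R^q\to\ell^2$ be bounded and Lipschitz, and zero outside a Borel set $\Omega$. For any measure $\nu\le\mu$,*

$$\int|\Xi|^2d\nu\le\Big(4\mu(\Omega)\iint\langle\Xi(x),\Xi(y)\rangle^2d\nu\,d\nu\Big)^{1/2}+\frac k\lambda\mathcal E(\Xi\circ\Phi).$$

*Proof.* The double integral is the squared Frobenius norm of $A_\nu=\int\Xi\Xi^\top d\nu$. Deleting coordinates cannot increase it, so by monotone convergence we may assume that $\Xi$ has finitely many coordinates.

Put $\phi_u=\langle u,\Xi\circ\Phi\rangle$, and define the symmetric matrix $L$ by $u^\top Lu=(k/\lambda)\mathcal E(\phi_u)$. Let $P$ project onto the span of the eigenvectors of $A_\mu-L$ with positive eigenvalues. Every nonzero $u$ in its range has $\mathcal E(\phi_u)<\lambda E_F\phi_u^2$.

This yields $\operatorname{rank}P$ orthonormal functions of energy below $\lambda$ that vanish outside $\Phi^{-1}(\Omega)$. Since $\lambda<\Lambda_{2k}$, we get $\operatorname{rank}P\le4\mu(\Omega)$. Now add the two inequalities

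$$\operatorname{tr}(PA_\nu)\le\sqrt{\operatorname{rank}P}\,\|A_\nu\|_{\rm Fr},\qquad\operatorname{tr}((I-P)A_\nu)\le\operatorname{tr}((I-P)A_\mu)\le\operatorname{tr}L.\quad∎$$

The next lemma constructs a regularized scatter matrix, in the manner of Ollila and Tyler (2014).

**Lemma B.2 (Whitening).** *Let $\nu$ be a finite, compactly supported measure on $\mathbb R^q$, and let $a>0$. There is a symmetric matrix $0\prec T\preceq I$ such that $\Psi(x)=Tx/\sqrt{1+|Tx|^2}$ is 1-Lipschitz and*

$$\int\Psi\Psi^\top d\nu=a(I-T^2).$$

*Proof.* Minimize $a^{-1}\int\log(1+x^\top Px)\,d\nu+\operatorname{tr}P-\log\det P$ over $P\succ0$. The objective diverges when an eigenvalue tends to zero or infinity, so a minimizer exists. It satisfies

$$a^{-1}\int\frac{xx^\top}{1+x^\top Px}\,d\nu=P^{-1}-I.$$

Multiplying on both sides by $T=P^{1/2}$ gives the identity, which implies $T\preceq I$. Finally, $y\mapsto y/\sqrt{1+|y|^2}$ is 1-Lipschitz. ∎

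The following dichotomy is the main geometric step. Either an ellipsoid of small trace gives most points heavy neighborhoods, or there is a Lipschitz map of high effective rank. Its Lipschitz constant depends on neither the dimension nor the total mass.

**Lemma B.3 (Dichotomy).** *Let $\nu$ be a compactly supported measure on $\mathbb R^q$ of finite mass $M$, and let $K\ge2$. There are $S\succeq0$ with $\operatorname{tr}S\le M/K$, a measure $\nu'\le\nu$, and a map $\Xi:\mathbb R^q\to\ell^2$ with $|\Xi|\le1$ and $\operatorname{Lip}(\Xi)^2\le C\log K$, such that:*

*(i) $\iint\langle\Xi(x),\Xi(y)\rangle^2d\nu'd\nu'\le3\kappa M$.*

*(ii) Outside a set of $\nu$-mass at most $M/32+4\int|\Xi|^2d\nu'$, every $x$ has $\nu\{y:\delta_S(y-x)\le3\}\ge\kappa$.*

*Proof. Step 1: separate the scales.* Let $w=1/64$ and $Y_0=\operatorname{supp}\nu$. Choose $L\ge1$ with $2^L\ge\operatorname{diam}Y_0$.

For $l=0,\dots,L$, take a maximal family of disjoint Borel subsets of $Y_l$, each of mass at least $2\kappa$ and diameter at most $2^l$. Call these finitely many sets seeds. If there are none, set $X_l=\emptyset$ and $Y_{l+1}=Y_l$. Otherwise, let $f$ be the distance to their union. One of the shells $\{jw<f\le(j+1)w\}$, for integers $0\le j<2^l/w$, has mass at most $wM2^{-l}$. Discard it, and set

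$$X_l=Y_l\cap\{f\le jw\},\qquad Y_{l+1}=Y_l\cap\{f>(j+1)w\}.$$

Finally, put $X_{L+1}=Y_{L+1}$. These sets have three properties.

- (a) They are at mutual distance at least $w$, and their union misses mass at most $M/32$.
- (b) For $l\le L$, the set $X_l$ splits into clusters of mass at least $2\kappa$ and diameter at most $3\cdot2^l$. To see this, attach each point outside the seeds to a nearest seed.
- (c) For $l\ge1$, every Borel subset of $X_l$ of diameter at most $2^{l-1}$ has mass below $2\kappa$, by maximality at the previous step. In particular, $\nu(X_{L+1})<2\kappa$.

Let $\nu'$ be the restriction of $\nu$ to $\bigcup_lX_l$.

*Step 2: define $S$ and $\Xi$.* For $1\le l\le L$, apply Lemma B.2 to $\nu|_{X_l}$ with $a_l=9\cdot4^lK$, obtaining $T_l$ and $\Psi_l$. Set $\Psi_0=0$ and $\Psi_{L+1}=1$. Put

$$S_l=9\cdot4^l(I-T_l^2),\qquad S=\sum_{l=1}^LS_l.$$

Then $\operatorname{tr}S=K^{-1}\sum_{l=1}^L\int_{X_l}|\Psi_l|^2d\nu\le M/K$.

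Let $\chi_l=(1-2\operatorname{dist}(\cdot,X_l)/w)_+$, with $\chi_l=0$ if $X_l$ is empty. By (a), at most one $\chi_l$ is nonzero at any point. Hence $H=\bigoplus_l\chi_l\Psi_l$ has $|H|\le1$ and $\operatorname{Lip}(H)\le\sqrt2(1+2/w)$.

Let $g:\mathbb R^q\to\ell^2$ be a feature map for the Gaussian kernel

$$\langle g(x),g(y)\rangle=e^{-b|x-y|^2/2},\qquad b=4\log(36K/\kappa).$$

It has $|g|=1$ and $\operatorname{Lip}(g)\le\sqrt b$. So $\Xi=H\otimes g$ has the required norm and Lipschitz bounds.

*Step 3: prove (i).* The values of $\Xi$ on different sets $X_l$ are orthogonal. Fix $x\in X_l$ with $1\le l\le L$, and split the integral over $y$ at $|y-x|=2^{l-2}$. Property (c) bounds the inner part and Lemma B.2 bounds the outer part, giving

$$\int\langle\Xi(x),\Xi(y)\rangle^2d\nu'(y)\le2\kappa+a_le^{-b4^{l-2}}.$$

With $N=4^{l-1}$, the last term is $\kappa N(\kappa/(36K))^{N-1}\le\kappa$. The integral is zero for $x\in X_0$ and at most $2\kappa$ for $x\in X_{L+1}$. Integrating over $x$ proves (i).

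*Step 4: prove (ii).* Call $x\in\bigcup_lX_l$ good if $|\Xi(x)|^2\le1/2$, and bad otherwise. The bad points include $X_{L+1}$ and have mass at most $2\int|\Xi|^2d\nu'$.

Let $x,y$ be good points in one cluster of $X_l$, and put $v=y-x$. If $l=0$, then $|v|\le3$. If $l\ge1$, then $|T_lx|,|T_ly|\le1$, so $|T_l^2v|\le2$. Moreover,

$$v-T_l^2v=S_l^{1/2}\,\frac{(I-T_l^2)^{1/2}v}{3\cdot2^l}\in\mathcal K_{S_l}\subseteq\mathcal K_S.$$

In both cases $\delta_S(v)\le3$.

The conclusion of (ii) thus holds at every good point whose cluster has good mass at least $\kappa$. In each other cluster, the good mass is smaller than the bad mass. So the exceptions have mass at most $M/32$ plus twice the bad mass. ∎

**Proposition B.4 (Ellipsoid).** *Some $S\succeq0$ satisfies $\operatorname{tr}S+\int r_S^2\,d\mu\le CJ_0$.*

*Proof.* Write $J(S)=\int r_S^2\,d\mu$. We first show that for every $S$ and $K\ge2$, there is $S'$ with

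$$\operatorname{tr}S'\le\operatorname{tr}S+J(S)/K,\qquad J(S')\le\tfrac12J(S)+C_1J_0\log K,\tag{B.1}$$

where $C_1$ is universal.

Put $r=r_S$, $J=J(S)$ and $W_j=\{2^j\le r<2^{j+1}\}$ for $j\in\mathbb Z$. Dilate $\mu|_{W_j}$ by $12/2^j$, apply Lemma B.3, and undo the dilation. This gives $S_j$, $\nu_j\le\mu|_{W_j}$ and $\Xi_j$, with

$$\operatorname{tr}S_j\le4^j\mu(W_j)/K,\qquad\operatorname{Lip}(\Xi_j)^2\le C4^{-j}\log K.$$

Then $S'=S+\sum_jS_j$ satisfies the trace bound. We have $r_{S'}\le r$ everywhere, and $r_{S'}\le2^j/4\le r/4$ on $W_j$ outside its exceptional set. Therefore

$$J(S')\le\frac J{16}+\frac J8+16\sum_j4^j\int|\Xi_j|^2d\nu_j.\tag{B.2}$$

Take a 2-Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to one on $[1,2]$ and zero outside $(1/2,4)$. The map $\tilde\Xi_j=\chi(r/2^j)\Xi_j$ agrees with $\Xi_j$ on $W_j$, and vanishes outside $\Omega_j=W_{j-1}\cup W_j\cup W_{j+1}$. Each point lies in at most three sets $\Omega_j$, so

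$$\sum_j4^j|\tilde\Xi_j(x)-\tilde\Xi_j(y)|^2\le C\log K\,|x-y|^2.$$

By contraction, $\sum_j4^j\mathcal E(\tilde\Xi_j\circ\Phi)\le C\mathcal E(\Phi)\log K$. Also $\sum_j4^j\mu(\Omega_j)\le6J$. Lemma B.1 and Lemma B.3(i) now give

$$\sum_j4^j\int|\Xi_j|^2d\nu_j\le6\sqrt{12\kappa}\,J+CJ_0\log K.$$

Since $3/16+96\sqrt{12\kappa}<1/2$, substituting in (B.2) proves (B.1).

Choose $C_2\ge2$ so that $2C_1\log u\le u/4$ for all $u\ge C_2$. Start from $S=0$. While $J(S)>C_2J_0$, apply (B.1) with $K=(J(S)/J_0)^2$. Each step multiplies $J$ by at most $3/4$, so the process stops. Each step adds at most $J_0^2/J(S)$ to the trace. Summed backward from the last step, these increments are dominated by a geometric series with total $4J_0/C_2$. ∎

### B.2 Forming the Strata

Fix $S$ from Proposition B.4, and write $d_a(v)=\operatorname{dist}(v,a\mathcal K_S)$. This function is even and 1-Lipschitz in $v$, nonincreasing in $a$, and satisfies

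$$d_{a+b}(v+v')\le d_a(v)+d_b(v').\tag{B.3}$$

**Proposition B.5 (Strata).** *For a universal $C_3$, there are probability measures $\mu_1,\dots,\mu_k$ with sum $\mu$ such that*

$$\sum_i\iint d_{C_3}(x-y)^2\,d\mu_i\,d\mu_i\le CJ_0.$$

*Proof. Step 1: choose centers.* Let $t_0=\sqrt{J_0/k}$ and $\mathcal T=\{2^jt_0:j\ge0\}$. Let $\rho(x)$ be the least element of $\mathcal T$ that is at least $r_S(x)$. Then $\rho$ takes finitely many values on $\operatorname{supp}\mu$, and $\int\rho^2d\mu\le CJ_0$. Each set

$$N(x)=\{y\in\operatorname{supp}\mu:d_1(y-x)\le\rho(x)\}$$

has mass at least $\kappa$.

To *thin* a subset of the support, repeatedly select a point of least $\rho$ among those whose sets $N(\cdot)$ are disjoint from the ones already selected. This stops after finitely many steps. Every $x$ in the subset then has a selected $z$ with $\rho(z)\le\rho(x)$ and $N(z)\cap N(x)\ne\emptyset$. In particular, $d_2(x-z)\le2\rho(x)$.

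First thin the support. Replace each selected $z$ by a point of least $\rho$ in $N(z)$. Then thin these replacements, obtaining a set $Z$. The sets $N(z)$, $z\in Z$, are disjoint. Disjointness in the first thinning and minimality of the replacements give

$$\kappa\sum_{z\in Z}\rho(z)^2\le\int\rho^2d\mu\le CJ_0.\tag{B.4}$$

None of the three moves increases $\rho$. So by (B.3),

$$\gamma(x):=\min_{z\in Z}\max\{\rho(z),d_5(x-z)\}\le5\rho(x)\quad\text{on }\operatorname{supp}\mu.$$

Give each $z\in Z$ the measure $\kappa\,\mu|_{N(z)}/\mu(N(z))$. Assign the remaining mass at $x$ to a center attaining $\gamma(x)$. This writes $\mu=\sum_z\nu_z$, where each $\nu_z$ has mass at least $\kappa$ and

$$\sum_z\int d_5(x-z)^2d\nu_z(x)\le CJ_0.\tag{B.5}$$

*Step 2: connect the centers.* We charge the cost of a spanning tree to moats around its components, as in Goemans and Williamson (1995).

For $t\in\mathcal T$, form a graph on $\{z\in Z:\rho(z)\le t\}$ by joining $z,z'$ when $d_{10}(z-z')\le4t$. Let $n_t$ be its number of components. For each component $A$, define

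$$f_A(x)=\min_{z\in A}d_5(x-z),\qquad h_{t,A}=\min\{1,(2-f_A/t)_+\}.$$

Distinct components satisfy $f_A+f_{A'}>4t$, by (B.3). Thus the sets $\{h_{t,A}>0\}$ are disjoint for fixed $t$, and

$$t<f_A(x)\le3t\quad\Longrightarrow\quad t<\gamma(x)\le3t.\tag{B.6}$$

Suppose $n_t\ge2$. Then $h_{t,A}$ equals one on $N(z)$ for $z\in A$, and zero on $N(z')$ for $z'$ in another component. Apply Definition 3.2 with mass parameter $\kappa/k$. Since $\lambda<B_{2k}$, either $\mu(0<h_{t,A}<1)>\kappa/100$ or $\mathcal E(h_{t,A}\circ\Phi)\ge\lambda\kappa/k$. Consequently, for every $t$,

$$\kappa(n_t-1)_+\le100\,\mu(t<\gamma\le3t)+\frac k\lambda\sum_A\mathcal E(h_{t,A}\circ\Phi).\tag{B.7}$$

We claim that

$$\sum_t\sum_At^2(h_{t,A}(x)-h_{t,A}(y))^2\le C|x-y|^2.$$

At each scale, at most two components contribute, and each contributes at most $\min\{t,|x-y|\}^2$. The scales $t<|x-y|$ give a geometric sum. If $t\ge|x-y|$ and $h_{t,A}(x)>h_{t,A}(y)$, then $t<f_A(y)<3t$. By (B.6), this happens at no more than two scales. The reverse inequality is symmetric, which proves the claim.

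Multiply (B.7) by $t^2$ and sum over $t$. Contraction and $\int\gamma^2d\mu\le CJ_0$ give

$$\sum_tt^2(n_t-1)_+\le CJ_0.$$

The graphs increase with $t$ and eventually connect $Z$. Build a spanning tree by extending a maximal forest at each scale. At most $|Z|$ edges enter at scale $t_0$. At most $(n_t-1)_++\#\{z:\rho(z)>t\}$ enter at scale $2t$. Using (B.4),

$$\sum_{\{z,z'\}\in\text{tree}}d_{10}(z-z')^2\le C\sum_z\rho(z)^2+C\sum_tt^2(n_t-1)_+\le CJ_0.$$

*Step 3: cut along the tree.* We use the ordering of Sekanina (1960). Traverse the tree depth first. List vertices of even depth on entry, and vertices of odd depth on exit. Every step that starts at odd depth has a listing at its start or its end. So consecutive vertices in the list $z_1,z_2,\dots$ are at most three steps apart in the traversal. Each edge is traversed twice, and hence

$$\sum_jd_{30}(z_j-z_{j+1})^2\le CJ_0.\tag{B.8}$$

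Divide $[0,k]$ into consecutive intervals $I_j$, with $|I_j|$ equal to the mass of $\nu_{z_j}$. Set

$$\mu_i=\sum_j\frac{|I_j\cap[i-1,i]|}{|I_j|}\,\nu_{z_j}.$$

These are probability measures with sum $\mu$. Each involves at most $n_0=2+1/\kappa$ consecutive centers. Each pair $z_j,z_{j+1}$ occurs together in at most one of them.

Take $C_3=30n_0$. Join two draws from $\mu_i$ through their own centers and the centers between them. By (B.3) and Cauchy–Schwarz, $d_{C_3}(x-y)^2$ is at most $n_0+1$ times the sum of the squared $d_5$ and $d_{30}$ terms along this path. Integrate, sum over $i$, and apply (B.5) and (B.8). ∎

### B.3 Balancing the Draws

We use the covariance bound of Harshaw et al. (2024) for the Gram–Schmidt walk design, with robustness parameter $1/(1+\epsilon)$. It gives the following statement. For vectors $u_1,\dots,u_k$ of norm at most one, there is a random $z\in\{\pm1\}^k$ such that, for all vectors $\alpha,\beta$,

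$$E\Big(\sum_iz_i(\alpha_i+\langle\beta,u_i\rangle)\Big)^2\le(1+\epsilon)\big(|\alpha|^2+|\beta|^2/\epsilon\big).\tag{B.9}$$

The next proof is a fixed-point form of the merge-and-halve method used in distribution compression (Shetty, Dwivedi and Mackey, 2022).

**Lemma B.6 (Balancing).** *Let $F_1,\dots,F_k$ be probability measures on $\mathcal D$, let $\Theta:\mathcal D\to\mathbb R^p$ be bounded and continuous, and let $R\succeq0$. Some joint law with $D_i\sim F_i$ has*

$$\operatorname{Var}\sum_i\Theta(D_i)\le\frac{1+\epsilon}2\Big(\frac{\operatorname{tr}R}\epsilon+\sum_i\iint\delta_R(\Theta(x)-\Theta(y))^2dF_i\,dF_i\Big).$$

*Proof.* Any vector $v_i$ can be written as $R^{1/2}u_i+e_i$, with $|u_i|\le1$ and $|e_i|=\delta_R(v_i)$. Summing (B.9) over coordinates gives

$$\min_{z\in\{\pm1\}^k}\Big|\sum_iz_iv_i\Big|^2\le(1+\epsilon)\Big(\frac{\operatorname{tr}R}\epsilon+\sum_i\delta_R(v_i)^2\Big).\tag{B.10}$$

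By weak compactness, some joint law with these marginals minimizes the variance. Call the minimum $v_*$. Draw independent copies $D,D'$ from this law, and put $v_i=\Theta(D_i)-\Theta(D_i')$. Let $z$ be the lexicographically first minimizer in (B.10), multiplied by an independent fair sign.

Set $D_i''=D_i$ if $z_i=1$, and $D_i''=D_i'$ otherwise. Given $D,D'$, each choice has probability one half, so $D_i''\sim F_i$. Moreover,

$$\sum_i\Theta(D_i'')=\frac12\sum_i\big(\Theta(D_i)+\Theta(D_i')\big)+\frac12\sum_iz_iv_i.$$

The last term has conditional mean zero. Minimality therefore gives $v_*\le v_*/2+\frac14E|\sum_iz_iv_i|^2$. Rearrange and apply (B.10). ∎

### B.4 Completing the Proof

Pull back the strata of Proposition B.5 by setting $dF_i=k\,(d\mu_i/d\mu)(\Phi)\,dF$. These are probability measures with average $F$, and $\Phi$ maps $F_i$ to $\mu_i$.

Let $\Gamma$ be another finite vector of functions in $\mathcal A$. Apply Lemma B.6 with $\Theta=(\Phi,\Gamma)$ and $R=C_3^2S\oplus0$. Here

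$$\delta_R(\Theta(x)-\Theta(y))^2=d_{C_3}(\Phi(x)-\Phi(y))^2+|\Gamma(x)-\Gamma(y)|^2,$$

and $\sum_i\operatorname{Var}_{F_i}(\Gamma)\le k\operatorname{Var}_F(\Gamma)$. Randomly permuting the units gives $G\in\Pi_k(F)$ with

$$\sigma_G^2(\Phi)+\sigma_G^2(\Gamma)\le\frac{CJ_0}{k\epsilon}+(1+\epsilon)\operatorname{Var}_F(\Gamma).$$

Let $J_0$ decrease to $k\mathcal E(\Phi)/\lambda$, and then let $\lambda$ increase to $\min\{\Lambda_{2k},B_{2k}\}$. With $V^*=(C/\epsilon)(1/\Lambda_{2k}+1/B_{2k})$, we obtain, for all $\Phi$ and $\Gamma$,

$$\inf_{G\in\Pi_k(F)}\big[\sigma_G^2(\Phi)+\sigma_G^2(\Gamma)\big]\le V^*\mathcal E(\Phi)+(1+\epsilon)\operatorname{Var}_F(\Gamma).\tag{B.11}$$

It remains to find one $G$ satisfying all the constraints

$$\sigma_G^2(\phi)\le V^*\mathcal E(\phi),\qquad\sigma_G^2(\phi)\le(1+\epsilon)\operatorname{Var}_F(\phi),\qquad\phi\in\mathcal A.$$

The set $\Pi_k(F)$ is convex and weakly compact. Each map $G\mapsto\sigma_G^2(\phi)$ is continuous, and it is affine because the marginals are fixed.

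Suppose finitely many constraints were incompatible. A separating hyperplane would give a nonnegative combination of them that every $G$ violates by a fixed positive amount. Absorbing the square roots of the weights into the functions contradicts (B.11). By compactness, some $G$ therefore satisfies all the constraints.

Finally, $\mathcal A$ is dense in $L^2(F)$, and $\sigma_G$ is a seminorm with $\sigma_G^2\le k\operatorname{Var}_F$. So the second constraint extends to all of $L^2(F)$. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 5.1.** By Theorems 3.3 and 4.1, it suffices to show that $\Lambda_k\asymp\omega_m(k)$ and $B_k\ge c\,\omega_m(k)$. Let $e_a$, $a\in\mathbb N_0^m$, be the orthonormal cosine basis. Then $\mathcal E(\phi)=\pi^2\sum_a|a|^2\langle\phi,e_a\rangle^2$.

*Upper bound on $\Lambda_k$.* Taking $\Omega=[0,1]^m$, we need $2k$ indices with $|a|^2\le C\omega_m(k)$. Put $\ell=\log k$ and $y=m/\ell$. If $y<e^3$, use $\{0,\dots,\lfloor(2k)^{1/m}\rfloor\}^m$. Otherwise, use the zero-one vectors with $j=\lceil4\ell/\log(ey)\rceil\le e\ell$ ones. There are enough, since

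$$\log\binom mj\ge j\log(y/e)\ge2\ell\ge\log(2k).$$

*Lower bound on $\Lambda_k$.* Suppose $N$ orthonormal functions $\phi_i$ vanish outside $\Omega$ and have energy at most $\lambda$. Put $x=N/F(\Omega)$. We show that

$$\lambda\ge c\,\omega_m(x)\quad\text{whenever }x\ge3/2.\tag{C.1}$$

Bessel's inequality gives $\sum_i\langle\phi_i,e_a\rangle^2\le\int_\Omega e_a^2\,dF$. With $a=0$, this implies $\lambda\ge\pi^2(1-1/x)$.

Next, let $\vartheta(\tau)=\sum_{j\in\mathbb Z}e^{-\tau j^2}$. Since $e_a^2\le2^{\#\{j:a_j\ne0\}}$, Jensen's inequality gives

$$Ne^{-\tau\lambda/\pi^2}\le\sum_{i,a}e^{-\tau|a|^2}\langle\phi_i,e_a\rangle^2\le F(\Omega)\,\vartheta(\tau)^m.$$

Thus $\lambda\ge\pi^2(\log x-m\log\vartheta(\tau))/\tau$ for every $\tau>0$. We use this in two ways.

- If $\log x\le2m$, take $\tau=\log(1+4m/\log x)$. Since $\log\vartheta(\tau)\le2/(e^\tau-1)$, we get $\lambda\ge\pi^2\log x/(2\tau)$.
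- If $\log x>2m$, choose $\tau$ with $1+\sqrt{\pi/\tau}=x^{1/m}/e$. Since $\vartheta(\tau)\le1+\sqrt{\pi/\tau}$, we get $\lambda\ge\pi m(x^{1/m}/e-1)^2$.

Together these prove (C.1). As $\omega_m$ is nondecreasing, $\Lambda_k\ge c\,\omega_m(k)$.

*Lower bound on $B_k$.* Take $h,t$ as in Definition 3.2. If $m=1$, then $1\le(\int|h'|)^2\le\mathcal E(h)\,t/100$. So $\mathcal E(h)/t\ge100k^2$.

Let $m\ge2$. By symmetry, assume $F(h=1)\le F(h=0)$. Then $p=F(h>0)$ lies in $[t,2/3]$, and $E_Fh^2\ge p/2$. Applying (C.1) with $N=1$ gives $\mathcal E(h)\ge c\,p\,\omega_m(1/p)$.

For $x'\ge x\ge3/2$, we have $\omega_m(x')/\omega_m(x)\le Cx'/x$. Indeed, the ratio is at most $(\log x'/\log x)^2$ on the first branch and at most $x'/x$ on the second, and the jump between branches is bounded. Hence $\mathcal E(h)\ge c\,t\,\omega_m(1/t)\ge c\,t\,\omega_m(k)$. ∎

**Proof of Proposition 5.3.** Let $\Delta$ be the counting measure of the uniform points minus $k$ times Lebesgue measure on the cube. It has total mass zero. Consider half-spaces $H=\{u:\langle w,u\rangle>t\}$, with $w$ uniform on the unit sphere and $t$ uniform on $[-\sqrt m,\sqrt m]$.

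The probability that $H$ separates two points $u,v$ of the cube is proportional to

$$|u-v|=\pi^{-1/2}\int_0^\infty\big(1-e^{-|u-v|^2/b^2}\big)\,db.$$

Also $\Delta(H)^2=-\frac12\iint(1_H(u)-1_H(v))^2d\Delta\,d\Delta$. So for some $c_m'>0$,

$$E_HE\,\Delta(H)^2=c_m'\int_0^\infty E\iint e^{-|u-v|^2/b^2}d\Delta(u)\,d\Delta(v)\,db.$$

The integrand is nonnegative, because the kernel is positive definite. Keeping only the diagonal terms among the sampled points shows that it is also at least $k-k^2(\pi b^2)^{m/2}$. This is at least $k/2$ for $b\le\pi^{-1/2}(2k)^{-1/m}$. Hence some half-space has $E\Delta(H)^2\ge c_mk^{1-1/m}$.

The map $u\mapsto w1_H(u)$ is almost everywhere the gradient of the convex function $(\langle w,u\rangle-t)_+$. It is therefore the Brenier map onto its image distribution $F$ on $\{0,w\}$. The transported coupling has $V(G)=E\Delta(H)^2/k\ge c_mk^{-1/m}$.

For the same $F$, round $kF(\{w\})$ without bias to an adjacent integer, and assign $w$ to that many units chosen uniformly at random. The count has variance at most $1/4$, so $V_k\le1/(4k)$. ∎
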